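\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{assume}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\Tau}{\mathcal{T}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A Short Proof of the LiMIIRL Warm-Start Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiple-Intent Inverse Reinforcement Learning (MI-IRL) fits several reward functions to one unlabelled set of demonstrations. Snoswell, Singh and Ye proved that, when the intents are approximately separated in feature space, starting expectation maximization at the cluster means leaves the cluster assignments almost unchanged.

We give a short proof of their theorem. With features measured from the demonstration being classified, its posterior odds are a weighted ratio of two partition functions, and a single pointwise inequality bounds both term by term. This removes the three-factor likelihood estimate and the auxiliary lemma on ratios of sums from the original argument. The resulting constant is simpler, is never worse, and does not involve the margin between typical and atypical trajectories.
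\end{abstract}

\section{Introduction}

Inverse Reinforcement Learning (IRL) explains observed behaviour by inferring a reward. A single reward is often too few: a log of cycling trips may mix commuters who value speed with tourists who value scenery. Multiple-intent IRL (MI-IRL) therefore fits a mixture of rewards, commonly by Expectation Maximization (EM) \cite{Babes2011,Dempster1977}, whose outcome depends on its starting point.

The LiMIIRL algorithm of Snoswell, Singh and Ye \cite{Snoswell2021} obtains this starting point by clustering the feature vectors of the demonstrations. Their main theorem bounds how far the first E-step moves the cluster assignments. Its proof, the only one we know of, rests on three lemmas and spends most of its effort on estimating trajectory likelihoods.

Here we estimate the \emph{reciprocal} of the likelihood. Up to a factor common to all mixture components, this is a sum of exponentials whose exponents are exactly the quantities that the assumptions control. The whole proof then consists of an averaging argument, Cauchy--Schwarz, and two termwise bounds on a sum.

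Section~\ref{sec:background} fixes notation. Section~\ref{sec:warm} states the theorem and compares the two arguments, and Section~\ref{sec:related} discusses earlier work. The complete proof is Appendix~\ref{app:proof}. Appendix~\ref{app:reading}, which the proof does not use, justifies our reading of the hypotheses.

\section{Background}
\label{sec:background}

We follow the setting of \cite{Snoswell2021}. Let $\Tau$ be the set of trajectories of length at most $L$ in a Markov decision process. A trajectory $\tau$ has a feature vector $\phi(\tau)$ and a weight $q(\tau)=p_0(s_1)\prod_t p(s_{t+1}\mid s_t,a_t)$ given by the dynamics. The MaxEnt IRL model \cite{Ziebart2008} with reward parameter $\theta$ is
\[
p(\tau\mid\theta)=\frac{q(\tau)\,e^{\theta^\top\phi(\tau)}}{\sum_{\sigma\in\Tau}q(\sigma)\,e^{\theta^\top\phi(\sigma)}} .
\]
The demonstrations $\tau_1,\dots,\tau_N$ are generated by $K\ge2$ experts acting in this process, so $q(\tau_i)>0$.

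Given mixture weights $\rho^{(t)}_{1:K}$ and reward parameters $\theta^{(t)}_{1:K}$, the E-step computes the responsibilities
\[
u^{(t+1)}_{ik}=\frac{\rho^{(t)}_k\,p(\tau_i\mid\theta^{(t)}_k)}{\sum_j\rho^{(t)}_j\,p(\tau_i\mid\theta^{(t)}_j)} .
\]
The parameters at iteration $t$ are called \emph{$\epsilon$-optimal} if $\frac1N\sum_{i,k}|u^{(t+1)}_{ik}-u^{(t)}_{ik}|<\epsilon$.

\section{The LiMIIRL Warm Start}
\label{sec:warm}

A clustering algorithm splits $\{1,\dots,N\}$ into nonempty sets $C_1,\dots,C_K$. The \emph{mean initialization} is
\[
u^{(0)}_{ik}=\mathbb{I}(i\in C_k),\qquad
\rho^{(0)}_k=\frac{|C_k|}{N},\qquad
\theta^{(0)}_k=\Phi_k\triangleq\frac1{|C_k|}\sum_{i\in C_k}\phi(\tau_i).
\]

\subsection{Theoretical Analysis}

Let $\Tau_k$ be the support of expert $k$, and let $\Tau_{\sim k}=\Tau\setminus\Tau_k$. Write $Q_k$ and $Q_{\sim k}$ for their total $q$-weights. A trajectory $x$ \emph{$c$-separates} sets $A$ and $B$ if $\phi(x)^\top(\phi(\tau)-\phi(\sigma))\ge c$ whenever $\tau\in A$ and $\sigma\in B$. We work under the two assumptions of \cite{Snoswell2021}.

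\begin{assume}[Approximate cluster separation]\label{as:sep}
There are $\zeta\in[0,1/2)$ and $d,\gamma>0$ such that each $\Tau_k$ splits into a typical part $\Tau_k^+$, of $q$-weight at least $(1-\zeta)Q_k$, and an atypical part $\Tau_k^-$, with the following properties.
\begin{enumerate}[(a)]
\item
\begin{enumerate}[(i)]
\item Members of $\Tau_k^+$ $d$-separate $\Tau_k^+$ and $\Tau_{\sim k}$, and $\gamma$-separate $\Tau_k^+$ and $\Tau_k^-$.
\item Members of $\Tau_k^-$ do the same with margins $-d$ and $-\gamma$.
\end{enumerate}
\item The set $\phi(\Tau_k^+)$ has diameter at most $2r_k$, for some $r_k<\min_{\tau\in\Tau_k^+}d/(2\norm{\phi(\tau)})$.
\end{enumerate}
\end{assume}

Informally, a typical feature vector, used as a reward, ranks the typical trajectories of its own expert above all others. The second assumption limits the mistakes of the clustering algorithm. Call $i\in C_k$ \emph{good} if $\tau_i$ lies in $\Tau_k^+$ and in no $\Tau_j$ with $j\ne k$.

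\begin{assume}[Approximately correct clustering]\label{as:clu}
For some $\delta\in[0,1/2)$, at least a $1-\delta$ fraction of each $C_k$ is good. For every other $i\in C_k$, the trajectory $\tau_i$ $(-d)$-separates $\Tau_k^+$ and $\Tau_{\sim k}$, and $(-\gamma)$-separates $\Tau_k^+$ and $\Tau_k^-$.
\end{assume}

When the supports partition $\Tau$, this is exactly Assumption~2 of \cite{Snoswell2021}. In general, it spells out two conventions on which the original proof also relies. That proof treats a correctly clustered typical demonstration as lying outside the other supports. It also applies the $(-d)$-separation to all of $\Tau_{\sim k}$, although the assumption is printed with $\Tau_{k'}$ for an unspecified $k'$. The original theorem fails if either convention is dropped (Appendix~\ref{app:reading}).

Put $\tilde d=(1-2\delta)d$, $\tilde\gamma=(1-2\delta)\gamma$ and $a_k=2r_k\norm{\Phi_k}$. The geometry enters the proof through one inequality.

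\begin{lemma}\label{lem:gap}
For all $k$, all $\tau\in\Tau_k^+$ and all $\sigma\in\Tau$,
\[
\Phi_k^\top(\phi(\sigma)-\phi(\tau))\le
\begin{cases}
a_k,&\sigma\in\Tau_k,\\
-\tilde d,&\sigma\notin\Tau_k.
\end{cases}
\]
\end{lemma}

Exponentiating and summing it leads directly to the guarantee.

\begin{thm}\label{thm:main}
Under Assumptions~\ref{as:sep} and~\ref{as:clu}, the mean initialization is $\epsilon$-optimal with
\[
\epsilon=2\delta+(1-\delta)\frac{2(K-1)}{\beta+K-1}
\]
for every $\beta\in(0,\beta_*]$, where
\begin{equation}\label{eq:new}
\beta_*=\min_{k\ne j}\;\frac{|C_k|}{|C_j|}\cdot
\frac{(1-\zeta)Q_je^{\tilde d}}{Q_ke^{a_k}+Q_{\sim k}e^{-\tilde d}} .
\end{equation}
In particular, one may take $\beta$ to be the constant of \cite[Theorem~1]{Snoswell2021},
\begin{equation}\label{eq:old}
\beta_0=\min_{k\ne j}\;
\frac{(1-\zeta)^2e^{\tilde\gamma}}{\zeta+(1-\zeta)e^{\tilde\gamma}}\cdot
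\frac{|C_k|\,(1-\zeta)Q_je^{\tilde d}}{|C_j|\,\bigl((1-\zeta)Q_ke^{\tilde d}+Q_{\sim k}\bigr)}\;
e^{\tilde d-a_k}.
\end{equation}
\end{thm}

The number $\beta_*$ is a lower bound on the posterior odds that a good demonstration gives its own cluster against any other. With the remaining quantities in \eqref{eq:new} fixed, $\epsilon$ approaches $2\delta$ exponentially fast in $d$. The size of $\gamma$ plays no role, and the proof works even for $\gamma=0$. Like the original proof, it uses neither Assumption~\ref{as:sep}(a)(ii) nor the upper bound on $r_k$.

\subsection{Comparison with the Original Proof}

\paragraph{The likelihood is not factored.}
Write $P$ for $p(\cdot\mid\Phi_k)$. For $\tau\in\Tau_k^+$, Lemma~2 of \cite{Snoswell2021} in effect decomposes
\[
P(\tau)=P(\Tau_k)\,P(\Tau_k^+\mid\Tau_k)\,P(\tau\mid\Tau_k^+)
\]
and bounds the three factors by separate arguments. A fourth argument handles $\tau\notin\Tau_k$. This is the longest part of the original proof, and the two termwise bounds in \eqref{eq:Z} below replace all of it.

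\paragraph{No lemma on ratios of sums is needed.}
Probabilities such as $P(\Tau_k)$ have a sum in both numerator and denominator. The original proof establishes a separate comparison result for such fractions (its Lemma~3) and invokes it three times. We bound each sum on its own, so this result is unnecessary.

\paragraph{One margin is tracked instead of two.}
Lemma~\ref{lem:gap} gives typical and atypical members of $\Tau_k$ the same bound, so $\tilde\gamma$ is not carried through the estimates. It reappears only in the check that $\beta_0\le\beta_*$. That check also shows that $\beta_0<\beta_*$ whenever $\zeta>0$.

\section{Related Work}
\label{sec:related}

\paragraph{The LiMIIRL analysis.}
The algorithm, the assumptions and the theorem with constant $\beta_0$ are due to Snoswell, Singh and Ye \cite{Snoswell2021}. We keep three elementary steps of their argument and prove them again: averaging the margins over $C_k$ (their Lemma~1), applying Cauchy--Schwarz within $\Tau_k^+$, and converting posterior odds into a bound on the change in responsibilities. They also centre a sum at $\tau$, but only for the factor $P(\tau\mid\Tau_k^+)$. Our contribution is to observe that centring the entire partition function makes the rest of their likelihood analysis unnecessary.

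\paragraph{Multiple-intent IRL methods.}
The EM approach goes back to Babe\c{s}-Vroman et al.\ \cite{Babes2011}, and has non-parametric \cite{Choi2012} and model-free \cite{Ramponi2020} counterparts. More recently, Mone et al.\ \cite{Mone2026} cluster learned trajectory embeddings before fitting rewards, and Zhu et al.\ \cite{Zhu2026} prove identifiability for mixtures over rewards and temperatures. These works address different questions from the stability of the mean initialization.

\paragraph{Separation arguments for EM and softmax.}
Analyses of EM typically require a suitable starting point \cite{Balakrishnan2017}, and showing that separation forces nearly hard assignments is a familiar step; see Ghosh \cite{Ghosh2026} for a recent instance. Subtracting a reference score inside a softmax and then bounding each exponent by a margin is also standard. It underlies, for example, the retrieval bounds for modern Hopfield networks \cite{Ramsauer2020}. We claim no novelty for that device.

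\section{Conclusion}

The LiMIIRL guarantee follows from bounding one centred partition function from above and another from below. This gives a shorter proof and a constant that is at least as good. The result concerns the first E-step after the mean initialization. A corresponding bound for the maximum likelihood initialization, which \cite{Snoswell2021} leaves open, is not addressed here.

\appendix

\section{Theoretical Analysis: Proofs}
\label{app:proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
The left side is the average of $\phi(\tau_i)^\top(\phi(\sigma)-\phi(\tau))$ over $i\in C_k$. If $\sigma\notin\Tau_k$, the good terms are at most $-d$ and the others at most $d$, so the average is at most $-(1-\delta)d+\delta d=-\tilde d$. If $\sigma\in\Tau_k^-$, the same count with $\gamma$ in place of $d$ shows that it is at most $0\le a_k$. If $\sigma\in\Tau_k^+$, Cauchy--Schwarz bounds it by $2r_k\norm{\Phi_k}=a_k$.
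\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a good $i\in C_k$, and for each $j$ set
\[
Z_j=\frac{q(\tau_i)}{p(\tau_i\mid\Phi_j)}=\sum_{\sigma\in\Tau}q(\sigma)\,e^{\Phi_j^\top(\phi(\sigma)-\phi(\tau_i))}.
\]
Then $u^{(1)}_{ij}$ is proportional to $|C_j|/Z_j$. Applying Lemma~\ref{lem:gap} term by term gives
\begin{equation}\label{eq:Z}
Z_k\le Q_ke^{a_k}+Q_{\sim k}e^{-\tilde d},
\qquad
Z_j>(1-\zeta)Q_je^{\tilde d}\quad(j\ne k).
\end{equation}
For the second bound, keep only the terms $\sigma\in\Tau_j^+$. Since $\tau_i\notin\Tau_j$, the lemma for cluster $j$, with the two trajectories exchanged, makes their exponents at least $\tilde d$. The inequality is strict because the discarded term $\sigma=\tau_i$ is positive.

By \eqref{eq:Z} and \eqref{eq:new}, $\beta u^{(1)}_{ij}<u^{(1)}_{ik}$ for all $j\ne k$. Summing over these $j$ gives $\beta(1-u^{(1)}_{ik})<(K-1)u^{(1)}_{ik}$, that is,
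\[
1-u^{(1)}_{ik}<\eta\triangleq\frac{K-1}{\beta+K-1}.
\]
Now any $i\in C_k$ has $\sum_j|u^{(1)}_{ij}-u^{(0)}_{ij}|=2(1-u^{(1)}_{ik})$. This is at most $2$ always, and less than $2\eta<2$ for the good indices, which make up at least a $1-\delta$ fraction. Its average is therefore less than $2\delta+2(1-\delta)\eta=\epsilon$.

Finally, the $(k,j)$ term of \eqref{eq:old} divided by that of \eqref{eq:new} is
\[
\frac{(1-\zeta)e^{\tilde\gamma}}{\zeta+(1-\zeta)e^{\tilde\gamma}}\cdot
\frac{(1-\zeta)Q_ke^{\tilde d}+(1-\zeta)e^{-a_k}Q_{\sim k}}{(1-\zeta)Q_ke^{\tilde d}+Q_{\sim k}} .
\]
Both factors lie in $(0,1]$, so $0<\beta_0\le\beta_*$.
\end{proof}

\section{The Two Conventions in Assumption~\ref{as:clu}}
\label{app:reading}

We show that the theorem, even with the original constant $\beta_0$, needs both conventions. Take $K=2$ and five start states, each with a single transition to a terminal state. Call the resulting trajectories $t_1,x_1,t_2,x_2,z$, give them $q$-weights proportional to $2,1,2,1,1$, and let their features be $M$ times
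\[
(4,0,0),\quad(3,-1,0),\quad(0,4,0),\quad(-1,3,1),\quad(0,0,28),
\]
respectively. Trajectories with no transition, if counted in $\Tau$, have zero features and affect neither example. In units of $M^2$, the inner products are
\[
\begin{array}{c|rrrrr}
 & t_1 & x_1 & t_2 & x_2 & z\\ \hline
t_1 & 16 & 12 & 0 & -4 & 0\\
x_1 & 12 & 10 & -4 & -6 & 0\\
t_2 & 0 & -4 & 16 & 12 & 0\\
x_2 & -4 & -6 & 12 & 11 & 28
\end{array}
\]
In both examples $r_k=0$, and $\beta_0\to\infty$ as $M\to\infty$.

\paragraph{Good demonstrations must avoid the other supports.}
Let both experts generate only $t_1$, and put one copy of it in each cluster. All other hypotheses hold with $\zeta=\delta=0$ and $d=\gamma=4M^2$, so the claimed $\epsilon$ tends to $0$. But $\Phi_1=\Phi_2$, so every $u^{(1)}_{ik}$ is $1/2$ and the average change is $1$.

\paragraph{The separation must cover all of $\Tau_{\sim k}$.}
Let $\Tau_k^+=\{t_k\}$ and $\Tau_k^-=\{x_k\}$, so that $z$ lies in neither support. Let $C_1$ hold five copies of $t_1$ and four of $x_2$, and let $C_2$ hold five copies of $t_2$ and four of $x_1$. Set $\zeta=1/3$, $\delta=4/9$, $d=16M^2$ and $\gamma=4M^2$. The table verifies Assumption~\ref{as:sep}, and also Assumption~\ref{as:clu} with the other expert's support in place of $\Tau_{\sim k}$. The claimed $\epsilon$ tends to $8/9$.

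In units of $M^2/9$, the five trajectories score $(64,36,48,24,112)$ under $\Phi_1$ and $(48,20,64,36,0)$ under $\Phi_2$. In the same units, the log-likelihoods of $(t_1,x_2)$ therefore tend to $(-48,-88)$ under $\Phi_1$ and to $(-16,-28)$ under $\Phi_2$. In the limit the E-step moves all of $C_1$, which is half of the data, to the second component. The limiting average change is thus at least $1>8/9$.

\end{document}
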